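# Sharp Loss-Based Error Bounds for Physics-Informed Neural Networks: A Sobolev Inequality for Every Complete Constant-Coefficient Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed neural network (PINN) is trained by minimizing the $L^2$ norm of its residual. This paper determines which Lebesgue norms of the error that loss controls, simultaneously for all scalar linear equations with real constant coefficients in $d$ variables. The only assumption on the operator $\mathcal L$ is that it is *complete*, meaning that it cannot be written in fewer variables.

Let $d\ge3$ and $1<p\le2\le q<\infty$, and let the error $\eta$ be compactly supported in a bounded domain. We prove that $\|\eta\|_q\le C\|\mathcal L\eta\|_p$ holds for every such operator if and only if
$$\frac1p-\frac1q\le\frac1{d-1}.$$
The bound survives the addition of any potential in $L^{d-1}$, and this exponent is also optimal. In two variables the threshold is $2/3$, and the loss bounds the maximum error. The constant-coefficient bounds also hold for hyperbolic and parabolic initial value problems. Complex coefficients obey the same law when $d\ge5$.

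## 1 Introduction

Neural networks are widely used to approximate solutions of partial differential equations (PDEs). The residual of a network can be computed, but its error cannot. A trained network is therefore trustworthy only if the residual is known to control the error.

Liu, Huang and Protopapas [2023] asked for bounds that use nothing but the residual and the structure of the equation. They obtained such bounds for linear ordinary differential equations (ODEs) and first-order linear PDEs in two variables. They also treated weakly nonlinear ODEs by perturbation, and proposed more general equations as future work. Their PDE bounds need the maximum of the residual or its values along characteristics, whereas training makes only its mean square small. This raises a basic question: what does the training loss say about the error when the equation is arbitrary?

Our contribution is an exact answer for scalar equations with constant coefficients. The classical Sobolev inequality says that the gradient gains $1/d$ in integrability. We show that in $d\ge3$ variables **every complete real operator gains $1/(d-1)$**, for compactly supported errors and finite exponents on opposite sides of $2$. No assumption is made on order, type, multiplicity of characteristics or curvature. The gain is optimal, and the endpoint is included.

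Section 2 fixes notation and summarizes the results. Sections 3 and 4 discuss earlier work. Section 5 states the bounds on bounded domains, including bounds for potentials and nonlinear terms. Section 6 treats initial value problems. Section 7 proves sharpness with manufactured errors. The remaining proofs are in the appendices.

## 2 Symbols and Notations

We consider $\mathcal Lv=f$ in $d\ge2$ variables, counting time if it is present. Here $\mathcal L=P(\partial)$ and $P$ is a polynomial of degree $m$. A smooth network solution $u$ has residual $r=\mathcal Lu-f$. On a nonempty bounded open set $\Omega$, its loss is
$$\mathrm{Loss}(u)=\frac1{|\Omega|}\int_\Omega|r|^2 .$$
This is the exact integral. We do not study the error made by sampling it.

The operator is *real* if $P$ has real coefficients. It is *complete* if $e\cdot\nabla P\not\equiv0$ for every nonzero $e\in\mathbb R^d$. Hörmander's weight is
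$$\widetilde P(z)=\Big(\sum_\alpha|\partial^\alpha P(z)|^2\Big)^{1/2},\qquad z\in\mathbb C^d .$$
It is bounded below by a positive constant. We write $\mu(D)$ for the Fourier multiplier with symbol $\mu(\xi)$, and $A\lesssim B$ for $A\le CB$.

### 2.1 Initial and Boundary Conditions

As in Liu et al. [2023], side conditions are imposed exactly. An arbitrary operator has no distinguished boundary value problem, so we use three settings.

1. The network agrees with the solution near $\partial\Omega$, so that $u-v\in C_c^\infty(\Omega)$.
2. No boundary condition is imposed, and we bound the distance from $u$ to some exact solution.
3. The equation is an evolution equation, and the network has the correct initial data.

Errors of the first kind are compatible with every boundary condition. Our counterexamples therefore apply whatever boundary condition is chosen.

### 2.2 Error and Error Bound

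The error $\eta=u-v$ satisfies $\mathcal L\eta=r$. We seek bounds $\|\eta\|_q\le C\|r\|_p$ in which $C$ is independent of the network and of $f$. Define
$$n=\begin{cases}3/2,&d=2,\\ d-1,&d\ge3.\end{cases}$$
A pair with $1<p\le2\le q\le\infty$ is *admissible* if
$$\frac1p-\frac1q\le\frac1n,\qquad\text{with strict inequality when }q=\infty. \tag{1}$$
Table 1 lists the results for $p=2$, which is the case of the loss.

**Table 1.** The exponents $q\ge2$ for which every complete operator satisfies $\|\eta\|_q\le C\sqrt{\mathrm{Loss}}$ for $\eta\in C_c^\infty(\Omega)$. Each range is exact.

| Coefficients | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Real | $q\le\infty$ | $q<\infty$ | $q\le6$ | $q\le\frac{2(d-1)}{d-3}$ |
| Complex | $q<\infty$ | $q\le8$ | $q\le5$ | $q\le\frac{2(d-1)}{d-3}$ |

## 3 Literature Review

Lagaris et al. [1998] solved differential equations with networks that satisfy side conditions by construction. Raissi et al. [2019] introduced the name PINN. De Ryck and Mishra [2024] survey the error analysis of these methods.

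Hillebrecht and Unger [2022] and Ernst et al. [2025] give a posteriori certificates for network solutions of PDEs. Mukherjee et al. [2026] study the passage from sampled residuals to guarantees on the solution. Zuazua [2026] stresses that convergence requires a stability estimate in the norm in which the error is measured. Such an estimate is normally assumed, or proved for a particular class of equations. Here we find the best Lebesgue estimate, for $1<p\le2\le q$, that is shared by all complete real operators with constant coefficients.

## 4 Existing Work

Hörmander [1955] proved $\|\eta\|_2\le C\|\mathcal L\eta\|_2$ on $C_c^\infty(\Omega)$ for every nonzero $P$. He introduced completeness and showed that it is equivalent to compactness of the inverse. He also related stronger norms of $\eta$ to integrability of $1/\widetilde P$. In particular, the loss bounds the maximum error exactly when $1/\widetilde P(i\xi)$ is square integrable. These criteria must be checked for each operator separately.

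Sharp $L^p$–$L^q$ estimates are known for special classes. Strichartz [1977] treated quadratic surfaces, and Kenig, Ponce and Vega [1991] treated classes of dispersive equations. Kenig, Ruiz and Sogge [1987] proved uniform Sobolev inequalities for second-order operators with nondegenerate real principal part, and deduced unique continuation with $L^{d/2}$ potentials. Jeong, Kwon and Lee [2016] found the full range of exponents in the non-elliptic case. These results start from a known geometry of the characteristic set. To our knowledge, the optimal gain over all complete operators had not been determined.

We use several established ideas:

- The inverse in Appendix A.5 is Hörmander's construction [1983, §7.3].
- Lemma 1 is in the spirit of the triangular parametrization of unipotent orbits [Corwin and Greenleaf, 1990, §3.1].
- The $TT^*$ argument [Keel and Tao, 1998] and summation by real interpolation [Bergh and Löfström, 1976] are standard.
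- Absorbing a potential on thin slabs follows Kenig, Ruiz and Sogge [1987].

The main new ingredient is Lemma 2. Apart from explicit exceptions in low dimension, it finds two curved directions among the derivatives of any complete polynomial.

## 5 Error Bound on a Bounded Domain

### 5.1 Linear PDE with Real Coefficients

**Theorem 1.** *Let $\mathcal L$ be real and complete, and let $(p,q)$ be admissible.*

*(a) There is a constant $C$ such that, for all $\eta\in C_c^\infty(\Omega)$ and all $\tau\in\mathbb R^d$,*
$$\|e^{-\tau\cdot x}\eta\|_q\le C\|e^{-\tau\cdot x}\mathcal L\eta\|_p . \tag{2}$$

*(b) There is a bounded linear map $\mathcal L^{-1}:L^p(\Omega)\to L^q(\Omega)$ with $\mathcal L\mathcal L^{-1}r=r$ in distributions and $\mathcal L^{-1}\mathcal L\eta=\eta$ for $\eta\in C_c^\infty(\Omega)$.*

*Conversely, if $1<p\le2\le q\le\infty$ and $(p,q)$ is not admissible, then (2) fails with $\tau=0$ for some real complete operator.*

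Part (b) needs no boundary condition. Any network with $r\in L^p(\Omega)$ lies within $L^q$ distance $C\|r\|_p$ of the exact solution $u-\mathcal L^{-1}r$.

Completeness cannot be dropped. After a linear change of variables, an incomplete operator does not differentiate in one variable. Concentrating $\eta$ in that variable rules out every $q>p$. A real first-order operator with constant coefficients is incomplete, so the loss cannot replace the maximum residual in the first-order bounds of Liu et al. [2023].

The proof studies the frequencies at which $\mathcal L$ is weak,
$$S_M=\{\xi\in\mathbb R^d:\widetilde P(\tau+i\xi)\le M\},\qquad M\ge1. \tag{3}$$
These sets may be long, twisted and singular. Nevertheless their volume is $O(M^d)$ whatever the degree of $P$, which already yields the Sobolev gain $1/d$. Each of the two curved directions from Lemma 2 then saves half a dimension.

### 5.2 Linear PDE with Complex Coefficients

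**Theorem 2.** *For $d\ge5$, Theorem 1 holds unchanged for complete operators with complex coefficients. For $p=2\le q$ and $d=2,3,4$, parts (a) and (b) hold for all complete operators with complex coefficients exactly when $q<\infty$, $q\le8$ and $q\le5$, respectively.*

The obstruction is the Cauchy–Riemann operator for $d=2$ and the Schrödinger operator for $d=3,4$.

### 5.3 Potentials and Nonlinear PDE

The uniformity of (2) in $\tau$ lets us add a large, unbounded coefficient of order zero.

**Theorem 3.** *Let $\mathcal L$ be real and complete, let $(p,q)$ be admissible with $q<\infty$, and let $V\in L^n(\Omega)$. Then*
$$\|\eta\|_q\le C\|(\mathcal L+V)\eta\|_p\qquad\text{for all }\eta\in C_c^\infty(\Omega). \tag{4}$$
*The constant is uniform when $V$ ranges over a bounded subset of $L^\nu(\Omega)$ with $\nu>n$.*

*Conversely, there are a real complete $\mathcal L$ and a potential $V\in\bigcap_{1\le\nu<n}L^\nu(\Omega)$ for which (4) fails for all $1\le p,q\le\infty$.*

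In particular, a function $\eta\in C_c^\infty(\Omega)$ with $|\mathcal L\eta|\le|V\eta|$ and $V\in L^n$ vanishes identically, for every real complete $\mathcal L$.

Theorem 3 also applies to $\mathcal Lv+G(v)=f$ when $u-v\in C_c^\infty(\Omega)$. The error then satisfies $(\mathcal L+V)\eta=r$, where $V=(G(u)-G(v))/(u-v)$, and $V=0$ where $u=v$.

- If $G$ is globally Lipschitz, the constant in (4) is independent of $u$, $v$ and $f$.
- If $G(v)=\varepsilon v^k$ with an integer $k\ge2$, the bound holds without smallness of $\varepsilon$. The constant depends on $u$ and $v$ only through a bound on their $L^\nu$ norms, for any fixed $\nu>(k-1)n$.

## 6 Error Bound for Initial Value Problems

Write the variables as $(t,x)\in[0,T]\times\mathbb R^{d-1}$, and let
$$\mathcal L=P(\partial_t,\partial_x)=\partial_t^{m_0}+\sum_{j<m_0}a_j(\partial_x)\partial_t^j .$$
Assume that $\eta$ is smooth in $t$ with values in the Schwartz space, and that $\partial_t^j\eta(0,\cdot)=0$ for $j<m_0$.

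**Theorem 4.** *Let $\mathcal L$ be real and complete.*

*(a) Suppose that, for some $\gamma_0,\delta>0$, we have $P(\lambda,z)\ne0$ whenever $\operatorname{Re}\lambda\ge\gamma_0$ and $|\operatorname{Re}z|\le\delta$. Then for each admissible pair there are $C,\gamma$ such that*
$$\|\eta\|_{L^q([0,T]\times\mathbb R^{d-1})}\le Ce^{\gamma T}\|r\|_{L^p([0,T]\times\mathbb R^{d-1})}.$$

*(b) Let $d=2$. Suppose only that $P(\lambda,i\xi)\ne0$ for $\operatorname{Re}\lambda\ge\gamma_0$ and real $\xi$. Then there are $C,\gamma,K$ such that*
$$|\eta(t,x)|\le Ce^{\gamma t}\Big(\int_0^T\!\!\int_{\mathbb R}(1+|x-y|)^{2K}|r(t',y)|^2\,dy\,dt'\Big)^{1/2}.$$

The hypothesis of (a) holds for operators that are hyperbolic in the sense of Gårding, with any multiplicities, or parabolic in the sense of Petrovskii. The hypothesis of (b) is Petrovskii's condition for well-posedness. Thus, in one space dimension, a weighted loss bounds the error at every point for every well-posed real complete equation of this form. We do not claim that the exponents in (a) are optimal within its smaller class of operators.

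## 7 Relevant Examples

This section proves the negative statements of Theorems 1–3. We may assume that $0\in\Omega$. The errors in Sections 7.1 and 7.2 can be realized, to any accuracy in $C^m$, by a fixed cutoff times a $\tanh$ network [Hornik, 1991].

### 7.1 The Extremal Real Operators

For $d=2,3$, take the heat operator and the dilations
$$\mathcal L=\partial_t-\Delta_x,\qquad \delta_\lambda(t,x)=(\lambda t,\lambda^{1/2}x).$$
For $d\ge4$, use variables $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and take
$$\mathcal L=\sum_{j=1}^{d-1}\partial_{y_j}\partial_x^{\,j-1},\qquad \delta_\lambda(x,y)=(x,\lambda y).$$
In both cases the first partial derivatives of $P$ are linearly independent, so $\mathcal L$ is complete. Moreover,
$$\mathcal L(\varphi\circ\delta_\lambda)=\lambda(\mathcal L\varphi)\circ\delta_\lambda,\qquad\det\delta_\lambda=\lambda^n .$$
Fix a nonzero smooth $\varphi$ supported in a small ball about $0$. Applying (2) to $\varphi\circ\delta_\lambda$ gives $\lambda^{-n/q}\lesssim\lambda^{1-n/p}$ for $\lambda\ge1$. Hence $1/p-1/q\le1/n$.

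Equality with $q=\infty$ means $p=n$, so $d\le3$. Choose a cutoff $\chi$ equal to $1$ near $0$, and put $\eta_J=\sum_{j=1}^J\chi\circ\delta_{2^j}$. Then $\eta_J(0)=J$. The residuals of the summands have bounded overlap and equal $L^n$ norms, so $\|\mathcal L\eta_J\|_n\lesssim J^{1/n}$. Thus (2) fails.

### 7.2 The Cauchy–Riemann and Schrödinger Operators

For $\partial_1+i\partial_2$, the same sum with ordinary dilations has maximum at least $J$ and residual $O(J^{1/2})$ in $L^2$. This excludes $q=\infty$ when $d=2$.

For $i\partial_t+\Delta_x$ and $d\ge3$, let $a\ge0$ be smooth, nonzero and supported in $1<|\xi|<2$. Put
$$U(t,x)=\int e^{i(x\cdot\xi-t|\xi|^2)}a(\xi)\,d\xi,\qquad\eta_M=\chi(t,x)\,U(M^2t,Mx).$$
Then $\|\eta_M\|_q\gtrsim M^{-(d+1)/q}$.

By stationary phase, $U$ and $\nabla_xU$ are $O((1+|t|)^{-(d-1)/2})$, and they decay rapidly outside the cone $|t|\le|x|\le5|t|$. The residual of $\eta_M$ is supported where $\chi$ varies. It is therefore $O(M^{1-(d-1)/2})$ on a set where $|t|\approx1/M$, and smaller than any power of $1/M$ elsewhere. Its $L^2$ norm is $O(M^{1-d/2})$.

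So (2) with $p=2$ requires $q\le2(d+1)/(d-2)$. This equals $8$ for $d=3$ and $5$ for $d=4$.

### 7.3 A Potential That Destroys Every Bound

Take $\mathcal L$ and $\delta_\lambda$ from Section 7.1. Write $X$ for a point of $\mathbb R^d$. Let $\varrho=(\epsilon^2-|X|^2)_+$ with $\epsilon$ small, and let $\varphi=e^{-1/\varrho}$. Then $|\mathcal L\varphi|\lesssim\varrho^{-2m}\varphi$. Define
$$\varphi_\lambda=\varphi\circ\delta_\lambda,\qquad V_\lambda=-\lambda\Big(\frac{\mathcal L\varphi}{\varphi}\,1_{\{\varrho>(\log\lambda)^{-2}\}}\Big)\circ\delta_\lambda .$$
For large $\lambda$ and every $N$,
$$\|V_\lambda\|_\nu\lesssim\lambda^{1-n/\nu}(\log\lambda)^{4m},\qquad\|(\mathcal L+V_\lambda)\varphi_\lambda\|_\infty\lesssim\lambda^{-N},\qquad\|\varphi_\lambda\|_1=c\lambda^{-n}.$$

Take $\lambda=2^j$ with $j$ large. The supports have summable widths in one coordinate, so they can be translated to disjoint subsets of $\Omega$. The sum $V$ of the translated potentials lies in $L^\nu$ for every $\nu<n$. Along the translated functions, $\|(\mathcal L+V)\eta\|_\infty/\|\eta\|_1\to0$. This rules out (4) for all $p$ and $q$.

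## 8 Conclusion and Future Work

For complete equations with constant coefficients and compactly supported errors, the training loss controls a range of error norms that depends only on the number of variables and on whether the coefficients are real. Table 1 gives that range exactly. For real equations, Theorems 1 and 3 also give the optimal gain for $1<p\le2\le q$ and the optimal Lebesgue class of potentials.

We have not treated systems, variable coefficients on derivatives, general boundary conditions, or exponents on the same side of $2$. The constants depend on the operator and have not been optimized. Good numerical values would be needed to use the bounds as stopping rules in training.

## Appendix A: Proof of Theorems in Sections 5.1 and 5.2

Throughout, $P$ is complete and $s=\frac12-\frac1q$. All constants are independent of $\tau$ and $M$.

Let $W$ be the span of $P$ and all its derivatives. The span is taken over $\mathbb R$ if $P$ is real and over $\mathbb C$ otherwise. It is closed under differentiation, and each $w\in W$ satisfies $|w|\lesssim\widetilde P$ on $\mathbb C^d$.

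We use two elementary facts. If $\hat g$ and $\hat g'$ are supported in $E$ and $E'$, then
$$\|g\|_q\lesssim|E|^s\|g\|_2,\qquad\|gg'\|_2\lesssim\|1_E*1_{E'}\|_\infty^{1/2}\|g\|_2\|g'\|_2. \tag{5}$$
The first follows from the Hausdorff–Young and Hölder inequalities. The second follows from Plancherel and Cauchy–Schwarz, and holds in the same way for three factors.

### A.1 Volume of Slices

**Lemma 1.** *Fix a subspace $Z\subset\mathbb R^d$ of dimension $l$. Uniformly in $\xi$, the set $S_M\cap(\xi+Z)$ has $l$-dimensional measure $O(M^l)$.*

**Proof.** We use induction on $l$, the case $l=0$ being trivial. Choose $w\in W$ of least degree among the elements that are not constant along $Z$. Such elements exist by completeness.

Each $\partial_jw$ has lower degree, so it is constant along $Z$. Hence, for $h\in Z$, the polynomial $h\cdot\nabla w$ is a constant $\ell(h)$. The linear form $\ell$ is nonzero. In the complex case we multiply $w$ by $i$ if necessary, so that $\operatorname{Re}\ell\neq0$. Then
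$$\operatorname{Im}w(\tau+i\xi+ih)=\operatorname{Im}w(\tau+i\xi)+\operatorname{Re}\ell(h).$$
On the slice, $\operatorname{Re}\ell(h)$ is therefore confined to an interval of length $O(M)$. Apply the induction hypothesis to $\ker\operatorname{Re}\ell$ and use Fubini's theorem. ∎

### A.2 Two Curved Directions

Call $P$ *special* if, in some real linear coordinates, it is a polynomial in $z_1$ plus a linear form in $z_2,\dots,z_d$. Completeness makes that form injective on $\mathbb R^{d-1}$. So a special $P$ has $d=2$ if it is real, and $d\le3$ in any case.

**Lemma 2.** *Suppose that $P$ is not special. In suitable real linear coordinates, independent of $\tau$, one of the following holds.*

**(I)** *We have $\xi=(\xi_1,\xi_2,\xi',\zeta)$ with $\xi'\in\mathbb R^k$, $\zeta\in\mathbb R^l$ and $k,l\ge0$. There is a real polynomial*
$$\phi=\phi_0(\xi_1,\xi_2)+Q(\xi')+\text{affine},$$
*where $\phi_0=\pm\xi_1^2\pm\xi_2^2$ or $\phi_0=\xi_1\xi_2+\beta(\xi_1)$.*

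**(II)** *We have $\xi=(\xi_1,\xi',\zeta)$ with $\xi'\in\mathbb R^k$, $\zeta\in\mathbb R^l$, $k\ge1$ and $l\ge0$. There are real polynomials*
$$\phi_1=\xi_1^2+\text{affine},\qquad\phi=\beta(\xi_1)+Q(\xi')+\text{affine}.$$

*Here $Q=\sum_{j=1}^k\pm(\xi'_j)^2$. Only the polynomial $\beta$ and the affine terms depend on $\tau$. On $S_M$, the quantities $\phi$, $\nabla\phi$ and $\phi_1$ are $O(M)$. If $P$ is real, the affine terms are constants.*

In both cases the bound on $\nabla_{\xi'}\phi$ confines $\xi'$ to a cube of side $O(M)$.

**Proof.** Each polynomial we construct has the form $-\operatorname{Re}w(\tau+i\xi)$ for a fixed $w\in W$. This gives the bounds on $S_M$.

Consider the quadratic parts of the elements of $W$ of degree at most two. Their real parts form a vector space $\mathcal Q$ of quadratic forms on $\mathbb R^d$. It is nonzero because $\deg P\ge2$. If it contains a form of rank at least two, diagonalizing that form gives (I).

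Otherwise $\mathcal Q=\mathbb R\xi_1^2$ in suitable coordinates, since two independent forms of rank one have a sum of rank two. Then $W$ contains an element $z_1^2+\text{affine}$, which gives $\phi_1$.

Let $\mathcal C$ be the class of polynomials of the form $\alpha(z_1)+\text{linear}$. Since $P\notin\mathcal C$, we may choose $w\in W\setminus\mathcal C$ of least degree. Every $\partial_jw$ lies in $\mathcal C$. Hence $\partial_i\partial_jw$ is constant for all $i\ge2$ and all $j$. It follows that
$$w=\alpha(z_1)+R(z)+\text{linear},$$
where $R$ is a quadratic form that is not a multiple of $z_1^2$. After multiplying $w$ by $i$ if necessary, the same is true of $\operatorname{Re}R$.

Diagonalize $\operatorname{Re}R$ on the hyperplane $\xi_1=0$ and complete squares, keeping the coordinate $\xi_1$. This gives
$$\operatorname{Re}R=c\,\xi_1^2+Q(\xi')+\xi_1\,b\cdot\zeta .$$
If $b\ne0$, take $b\cdot\zeta$ as the coordinate $\xi_2$ to obtain (I). If $b=0$, then $Q\ne0$ and we obtain (II).

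Finally, let $P$ be real. For a real polynomial of degree at most two, the terms linear in $\xi$ at $z=\tau+i\xi$ are purely imaginary. So the affine terms are constants. ∎

### A.3 Functions with Frequencies in $S_M$

Let $B(q,\kappa)$ denote the statement
$$\|g\|_q\lesssim M^\kappa\|g\|_2\quad\text{whenever }\hat g\text{ is supported in }S_M .$$
The statement $B(2,0)$ is trivial, and $B(\infty,d/2)$ follows from Lemma 1 and (5). By Hölder's inequality, the set of valid pairs $(1/q,\kappa)$ is convex.

**Lemma 3.**

*(a) If $P$ is real, then $B(q,ns)$ holds for $2\le q<\infty$. If also $d=2$, then $|S_M|\lesssim M^{3/2}$.*

*(b) If $P$ is not special, then $B(4,(d-1)/4)$ holds.*

*(c) If $P$ is special and $d=3$, then $B(6,5/6)$ holds.*

*(d) Let $d=5$ and $M\le N$. If $\hat g$ and $\hat g'$ are supported in $S_M$ and $S_N$, then*
$$\|gg'\|_2\lesssim(M/N)^{1/6}MN\|g\|_2\|g'\|_2 .$$

**Proof.** We treat the two cases of Lemma 2, and then the low dimensions.

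*Case (I).* Let $x$ be dual to $(\xi_1,\xi_2,\xi')$ and let $y$ be dual to $\zeta$. Suppose that $\hat g$ is supported in $S_M$, with $\xi'$ in a cube of side $A$. Let $U(t)$ be the operator in $x$ whose symbol is $e^{it(\phi_0+Q)/M}$ times the indicator of that cube.

The kernel of $e^{it\phi_0(D)/M}$ on $\mathbb R^2$ has modulus $cM/|t|$. For $\pm\xi_1^2\pm\xi_2^2$ this is the Gaussian integral. For $\xi_1\xi_2+\beta(\xi_1)$, integration in $\xi_2$ gives $2\pi\delta(x_2+t\xi_1/M)$, so $\beta$ changes only the phase of the kernel.

Thus $U(t)U(t')^*$ has norm $O(MA^k/|t-t'|)$ from $L^1$ to $L^\infty$, and norm at most $1$ on $L^2$. For $2<q<\infty$, its norm from $L^{q'}$ to $L^q$ is therefore $O((MA^k/|t-t'|)^{2s})$. Since $0<2s<1$, the Hardy–Littlewood–Sobolev inequality in $t$ and the $TT^*$ argument give
$$\|U(t)h\|_{L^{1/s}_tL^q_x}\lesssim(MA^k)^s\|h\|_2. \tag{6}$$

Since $\phi=O(M)$ on $S_M$, there is a fixed Schwartz function $\psi$ with
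$$g=\int\psi(t)\,e^{it\phi(D)/M}g\,dt .$$
The affine part of $\phi$ contributes only a translation and a factor of modulus one. We claim that
$$\|g\|_{L^\rho_yL^q_x}\lesssim(MA^k)^s\|g\|_{L^\rho_yL^2_x} \tag{7}$$
holds for $\rho=1/s$, and for every $\rho\ge2$ if $P$ is real.

For $\rho=1/s$, translations preserve the mixed norm. Hölder's inequality in $t$ then bounds the left side by $C\|U(t)g\|_{L^\rho_tL^\rho_yL^q_x}$. Exchange the $t$ and $y$ integrals and apply (6). If $P$ is real there is no translation, so Hölder's inequality and (6) apply for each fixed $y$. This proves (7).

Next use Plancherel in $x$, and use Minkowski's inequality to move the $L^\rho_y$ norm inside. Each $\zeta$-slice of $S_M$ has measure $O(M^l)$ by Lemma 1. So (5) and (7) yield
$$\|g\|_{L^\rho_yL^q_x}\lesssim(MA^k)^sM^{l(1/2-1/\rho)}\|g\|_2. \tag{8}$$
Take $A\approx M$ and $\rho=q$. Since $1+k+l=d-1$, we get $B(q,(d-1)s)$ for real $P$. For complex $P$ this choice is allowed at $q=4$, which gives (b).

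For (d), first let $k\ge1$. Split $g'$ according to a grid of cubes of side $M$ in $\xi'$. The products of the pieces with $g$ have Fourier supports of bounded overlap, so they are almost orthogonal in $L^2$. By (8) with $\rho=q=4$, the $L^4$ norm of $g$ is $O(M)\|g\|_2$. That of each piece is $O(N(M/N)^{k/4})$ times its $L^2$ norm. Summing squares gives (d).

If $k=0$, then $l=3$, and (8) gives
$$\|gg'\|_2\le\|g\|_{L^6_yL^3_x}\|g'\|_{L^3_yL^6_x}\lesssim M^{7/6}N^{5/6}\|g\|_2\|g'\|_2 .$$

*Case (II).* We use the bound $|\{t:|t^2+c|\le N\}|\lesssim N^{1/2}$, which is uniform in $c$.

Let $P$ be real. Then $\phi_1$ confines $\xi_1$ to a set of measure $O(M^{1/2})$. For fixed $\xi_1$, the bounds on $\phi$ and $\nabla\phi$ confine $\xi'$ to a set of measure $O(M^{k-1}M^{1/2})$. Lemma 1 contributes $O(M^l)$ for $\zeta$. Hence $|S_M|\lesssim M^{d-1}$, and (5) gives $B(q,(d-1)s)$.

For general $P$ and $M\le N$, fix $c\in\mathbb R^d$. Consider the points $h$ with $c+h\in S_M$ and $c-h\in S_N$. Adding the values of $\phi_1$ at these two points cancels the affine dependence on $h$, and the same is true for $\phi$. Thus
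$$2h_1^2+\text{const}=O(N),\qquad 2Q(h')+(\text{a function of }h_1)=O(N).$$
The same count as before gives
$$\|1_{S_M}*1_{S_N}\|_\infty\lesssim N^{1/2}\cdot M^{k-1}N^{1/2}\cdot M^l=NM^{d-2}.$$
By (5), this proves (b) and (d).

These two cases prove (b), (d), and (a) for $d\ge3$.

*Real $P$ and $d=2$.* Completeness forces $\deg P\ge2$, so $W$ contains a real polynomial of degree two. In suitable coordinates it gives $\xi_1^2+a\xi_2^2+\text{const}=O(M)$ on $S_M$, with $a\in\{0,\pm1\}$.

If $a=0$, then $\xi_1$ lies in a set of measure $O(M^{1/2})$, and Lemma 1 applies to $\xi_2$. If $a\ne0$, the gradient bound gives $|\xi_2|\lesssim M$. For each $\xi_2$, the variable $\xi_1$ then lies in a set of measure $O(M^{1/2})$. In both cases $|S_M|\lesssim M^{3/2}$, and (5) completes (a).

*Special $P$ and $d=3$.* Again $\deg P\ge2$, so we have a polynomial $\phi_1=\xi_1^2+\text{affine}$ that is $O(M)$ on $S_M$. Consider three points of $S_M$ with a prescribed sum. Adding their values of $\phi_1$ confines a positive definite quadratic in two of their first coordinates to an interval of length $O(M)$. These two coordinates thus range over a set of area $O(M)$. Lemma 1 contributes $O(M^4)$ for the other four free coordinates. The triple convolution of $1_{S_M}$ is therefore $O(M^5)$, which gives (c). ∎

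### A.4 Summation over Scales

**Proposition 4.** *The inequality*
$$\|g\|_{L^q(\mathbb R^d)}\lesssim\|\widetilde P(\tau+i\xi)^\kappa\,\hat g\|_2 \tag{9}$$
*holds in each of the following cases.*

1. *$P$ is real, $2\le q<\infty$ and $\kappa=ns$.*
2. *$P$ is real, $d=2$, $q=\infty$ and $\kappa>3/4$.*
3. *$d\ge5$, $0\le s\le1/(d-1)$ and $\kappa=(d-1)s$.*
4. *$\kappa=1$, and either $d=2$ with $2\le q<\infty$, or $(d,q)\in\{(3,8),(4,5)\}$.*

**Proof.** The case $q=2$ is Plancherel's theorem. Write $g=\sum_{j\ge0}g_j$, where $\hat g_0$ is supported in $S_1$ and $\hat g_j$ in $S_{2^j}\setminus S_{2^{j-1}}$. The right side of (9) is comparable to the $\ell^2$ norm of $2^{j\kappa}\|g_j\|_2$.

Suppose that $B(q,\kappa)$ holds on an open interval of values of $1/q$, with $\kappa$ affine and nonconstant in $1/q$. Pick $q_0<q<q_1$ from this interval, with exponents $\kappa_0\ne\kappa_1$. Let $\ell^a_\kappa(L^2)$ be the sequence space with weights $2^{j\kappa}$.

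The map that restricts the $j$-th term to frequencies in $S_{2^j}$ and then sums is bounded from $\ell^1_{\kappa_i}(L^2)$ to $L^{q_i}$. For the appropriate $\theta$, Theorems 5.6.1 and 5.2.1 of Bergh and Löfström [1976] state that
$$\big(\ell^1_{\kappa_0}(L^2),\ell^1_{\kappa_1}(L^2)\big)_{\theta,q}=\ell^q_\kappa(L^2),\qquad(L^{q_0},L^{q_1})_{\theta,q}=L^q .$$
Since $\ell^2\subset\ell^q$, we obtain (9).

With Lemma 3(a), this proves case 1. Lemma 3(b) and $B(2,0)$ prove case 3 for $s<1/4$.

For $d=3,4$, interpolate Lemma 3(b) or (c) with $B(\infty,d/2)$. This gives $\kappa=(d+1)s-\frac12$ for $s\ge1/4$ when $d=4$, and for $s\ge1/3$ when $d=3$. The value $\kappa=1$ occurs at the interior points $s=3/10$ and $s=3/8$, that is, at $q=5$ and $q=8$.

Case 2 and the two-dimensional part of case 4 follow from the volume bounds, (5) and a geometric series.

Only $d=5$, $q=4$, $\kappa=1$ remains. Put $c_j=2^j\|g_j\|_2$. Lemma 3(d) gives
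$$\|g\|_4^2\le\sum_{j,j'}\|g_jg_{j'}\|_2\lesssim\sum_{j,j'}2^{-|j-j'|/6}c_jc_{j'}\lesssim\sum_jc_j^2 .$$
∎

**Corollary 5.** *For the operators and pairs $(p,q)$ in the positive parts of Theorems 1 and 2, every measurable $\mu$ with $|\mu(\xi)|\le1/\widetilde P(\tau+i\xi)$ satisfies*
$$\|\mu(D)r\|_{L^q(\mathbb R^d)}\lesssim\|r\|_{L^p(\mathbb R^d)}.$$

**Proof.** Apply (9) to $q$ with an exponent $\kappa$, and to $p'$ with an exponent $\kappa'$. By (1) we may arrange that $\kappa+\kappa'\le1$. For complex operators with $d\le4$, take $\kappa=1$ and $\kappa'=0$; smaller values of $q$ follow by interpolation with $L^2$. The dual form of (9) gives the last step in
$$\|\mu(D)r\|_q\lesssim\|\widetilde P^{\,\kappa-1}\hat r\|_2\lesssim\|\widetilde P^{\,-\kappa'}\hat r\|_2\lesssim\|r\|_p .$$
∎

### A.5 The Inverse Operator

For every nonzero polynomial $F$ there is a point $z\in\mathbb C^d$ with $F(e^{i\vartheta}z)\ne0$ for all real $\vartheta$. The unit sphere of polynomials of degree at most $m$ is compact. Hence there are finitely many points $z_a$ and a constant $c>0$, depending only on $d$ and $m$, such that each $F$ of degree at most $m$ satisfies
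$$\min_\vartheta|F(e^{i\vartheta}z_a)|\ge c\widetilde F(0)\quad\text{for some }a.$$
Applying this to $F=P(i\xi+\cdot)$ partitions $\mathbb R^d$ into measurable sets $E_a$.

For $r\in C_c^\infty(\Omega)$, let $\mathcal R(z)=\int e^{-x\cdot z}r(x)\,dx$, and define
$$\mathcal L^{-1}r(x)=\frac1{(2\pi)^{d+1}}\sum_a\int_0^{2\pi}\!\!\int_{E_a}\frac{e^{x\cdot z}\,\mathcal R(z)}{P(z)}\bigg|_{z=i\xi+e^{i\vartheta}z_a}d\xi\,d\vartheta .$$
The integrand decays rapidly in $\xi$. Applying $\mathcal L$ cancels the denominator. The mean value property in $\vartheta$ and Fourier inversion then give $\mathcal L\mathcal L^{-1}r=r$. If $r=\mathcal L\eta$ with $\eta\in C_c^\infty(\Omega)$, then $\mathcal R$ contains the factor $P$, and the same calculation gives $\mathcal L^{-1}r=\eta$.

Put $z_*=e^{i\vartheta}z_a$. Up to a constant, the inner integral is $e^{x\cdot z_*}\mu(D)(e^{-x\cdot z_*}r)$, where $|\mu|\le1/(c\widetilde P(i\xi))$. The exponentials are bounded on $\Omega$. Corollary 5 therefore gives $\|\mathcal L^{-1}r\|_{L^q(\Omega)}\lesssim\|r\|_p$, and part (b) follows by density.

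Now apply the construction to $P(\cdot+\tau)$. The points $z_a$ and all constants are unchanged. Since
$$P(\partial+\tau)(e^{-\tau\cdot x}\eta)=e^{-\tau\cdot x}\mathcal L\eta,$$
we obtain (2). Together with Sections 7.1 and 7.2, this proves Theorems 1 and 2. ∎

## Appendix B: Proof of the Theorem in Section 5.3

Since $\Omega$ is bounded, we may decrease $p$ and increase $q$ until $1/p-1/q=1/n$, keeping $p>1$ and $q<\infty$. Then $\|V\eta\|_p\le\|V\|_n\|\eta\|_q$ on every subset of $\Omega$.

Assume that $\Omega\subset\{x_1>0\}$, and let $C_0$ be the constant in (2). Choose $h>0$ so that the $L^n$ norm of $V$ is at most $1/(2C_0)$ on every slab of width $2h$ in $x_1$. By Hölder's inequality, one value of $h$ serves for a bounded subset of $L^\nu$ with $\nu>n$.

Put $r=(\mathcal L+V)\eta$ and $N_j=\|\eta\|_{L^q(x_1<jh)}$, so that $N_0=0$. Apply (2) with the weight $\omega=e^{\sigma((j+1)h-x_1)}$, where $\sigma>0$:
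$$\|\omega\eta\|_q\le C_0\|\omega r\|_p+C_0\|\omega V\eta\|_p .$$
Split the last term at $x_1=jh$ and $x_1=(j+2)h$. The middle part is absorbed by the left side. Since $\omega\ge1$ for $x_1<(j+1)h$,
$$N_{j+1}\le2C_0e^{\sigma(j+1)h}\big(\|r\|_p+\|V\|_nN_j\big)+2C_0e^{-\sigma h}\|V\|_n\|\eta\|_q .$$

We claim that $N_j\le C_{j,\epsilon}\|r\|_p+\epsilon\|\eta\|_q$ for every $\epsilon>0$. To pass from $j$ to $j+1$, first choose $\sigma$ so that the last term is at most $\frac\epsilon2\|\eta\|_q$. Then use the claim for $j$ with a sufficiently small parameter.

For large $j$ we have $N_j=\|\eta\|_q$, and taking $\epsilon=1/2$ gives (4). The constant depends on $V$ only through $h$ and a bound for $\|V\|_n$. The converse was proved in Section 7.3. ∎

## Appendix C: Proof of the Theorem in Section 6

Take $\gamma\ge\max(\gamma_0,0)+1$, and put $r_\gamma=e^{-\gamma t}r\,1_{[0,T]}(t)$. After a Fourier transform in $x$, the error solves a constant-coefficient ODE with zero initial data. Its characteristic roots have real parts below $\gamma_0$. The Laplace transform therefore gives, for $0\le t\le T$,
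$$e^{-\gamma t}\eta(t,x)=\frac1{(2\pi)^d}\iint e^{i(t\sigma+x\cdot\xi)}\frac{\hat r_\gamma(\sigma,\xi)}{P(\gamma+i\sigma,i\xi)}\,d\xi\,d\sigma. \tag{10}$$

### C.1 Proof of (a)

We may assume that $\delta\le1$. The polynomial $P$ has no zero within distance $\delta$ of $z=(\gamma+i\sigma,i\xi)$. Factoring it on complex lines through $z$ gives $|P(z+h)|\le2^m|P(z)|$ for $|h|\le\delta$. Cauchy's estimates then give $\widetilde P(z)\lesssim|P(z)|$. Apply Corollary 5 to (10) with $\tau=(\gamma,0)$. ∎

### C.2 Proof of (b)

**Step 1: roots in opposite half-planes are separated.** Increase $\gamma$ so that, on $\operatorname{Re}\lambda\ge\gamma$, the roots of $\xi\mapsto P(\lambda,i\xi)$ are given by convergent Puiseux series at infinity. No root is real, so each stays in one open half-plane.

Suppose that the difference between an upper root $\xi_+(\lambda)$ and a lower root $\xi_-(\lambda)$ is not bounded away from zero. It is continuous and never zero, so its series contains only negative powers of $\lambda$. Then $0<\operatorname{Im}\xi_+\le|\xi_+-\xi_-|$ is bounded on the half-plane.

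A leading term $c\lambda^a$ with $a>0$ has unbounded imaginary part along some ray. Hence $\xi_+$ is bounded. But then $P(\lambda,i\xi_+)=\lambda^{m_0}+O(|\lambda|^{m_0-1})$, which is nonzero for large $\lambda$. This contradiction shows that upper and lower roots are uniformly separated.

**Step 2: an estimate in one variable.** Fix $\lambda=\gamma+i\sigma$ and put $F(\xi)=P(\lambda,i\xi)$. We claim that, for some $K$ and uniformly in $\sigma$, every Schwartz function $h$ satisfies
$$\Big|\int\frac{h(\xi)}{F(\xi)}\,d\xi\Big|\lesssim\sum_{j\le K}\int\frac{|h^{(j)}(\xi)|}{\widetilde P(\lambda,i\xi)}\,d\xi. \tag{11}$$
By a partition of unity, we may assume that $h$ is supported in $I=[c-1,c+1]$.

For real $\xi$, the point $\lambda$ is at distance at least $1$ from every characteristic root. Hence $|\partial_\lambda^jP(\lambda,i\xi)|\lesssim|F(\xi)|$. Equivalence of norms on polynomials in $\xi$ then gives $\sup_I\widetilde P\lesssim\sup_I|F|$.

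Factor $F=F_0F_+F_-$, where the monic polynomials $F_+$ and $F_-$ contain the upper and lower roots within distance $2$ of $c$. The roots of $F_0$ are at distance at least $1$ from $I$. So $1/F_0$ and each of its derivatives are $O(1/\sup_I\widetilde P)$ on $I$.

By Step 1, the resultant of $F_+$ and $F_-$ is bounded away from zero. Thus
$$\frac1{F_+F_-}=\frac{A_+}{F_+}+\frac{A_-}{F_-},$$
where the polynomials $A_\pm$ have bounded degree and bounded coefficients about $c$.

Each $1/F_\pm$ is holomorphic in the half-plane opposite to its roots. There it is at most $|\operatorname{Im}\xi|^{-m}$ when $|\operatorname{Im}\xi|\le1$. Integrating it $m+1$ times from $c\mp i$ gives a function that is uniformly bounded on $I$. Integration by parts now proves (11) with $K=m+1$.

**Step 3: conclusion.** By translation we may take $x=0$. Apply (11) to (10) for each $\sigma$, and then use Cauchy–Schwarz:
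$$e^{-\gamma t}|\eta(t,0)|\lesssim\big\|1/\widetilde P(\gamma+i\sigma,i\xi)\big\|_{L^2(\mathbb R^2)}\sum_{j\le K}\|\partial_\xi^j\hat r_\gamma\|_2 .$$
The first factor is finite because $|S_M|\lesssim M^{3/2}$ by Lemma 3(a). By Plancherel's theorem, the sum is at most $C\|(1+|y|)^Kr\|_{L^2([0,T]\times\mathbb R)}$. This proves (b). ∎
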